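\documentclass[a4paper,11pt]{article}
\usepackage{mathptmx}
\usepackage[authoryear,comma]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ex}{\mathbb{E}}
\newcommand{\F}{\bar{F}}
\newcommand{\m}{\mathrm{m}}
\newcommand{\g}{\mathrm{g}}
\newcommand{\du}{\,\mathrm{d}u}

\begin{document}
\title{On a Uniqueness Theorem for Cournot Competition with Demand Uncertainty: A Short Proof and the Zero-Cost Exceptions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of \citet{LM20} on the Cournot model with identical firms, linear demand and a random intercept: for a positive marginal cost below the mean intercept, the pure equilibrium is unique if the intercept has decreasing mean residual demand (DMRD) or an increasing generalized failure rate (IGFR). The IGFR case, which is the substantial one, reduces to comparing two averages of a monotone function. No result on classes of distributions is used. The original statement also allows zero cost, where it is not always true. The same argument covers that case: apart from equilibria with zero price, there is at most one equilibrium unless the intercept has an exact Pareto tail of index $n+1$, where $n$ is the number of firms.
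\end{abstract}

{\small\noindent\textbf{Keywords:} Cournot Oligopoly, Random Demand, Generalized Failure Rate, Uniqueness\\
\textbf{JEL Classification:} C72, D43}

\section{Introduction}
\citet{Lag06} studies Cournot firms that choose their outputs before they learn the intercept of a linear demand curve. Because the price cannot fall below zero, its expectation is convex in total output, and several equilibria may coexist. He excludes this by conditions on the hazard rate of the intercept and on its density at zero. \citet[Theorem 3.2]{LM20} obtain uniqueness from either of two other hypotheses, decreasing mean residual demand (DMRD) or increasing generalized failure rate (IGFR).

Their DMRD case takes one line, and we keep that line. Their IGFR case is a local argument. They differentiate an auxiliary function $\Lambda(x)$ and the quotient $\Lambda(x)/x$, and determine the sign of $\Lambda'$ at each zero of $\Lambda$, treating separately the zeros at which the generalized failure rate does and does not exceed $1$. This relies on a further theorem, that IGFR implies decreasing generalized mean residual demand (DGMRD), which is due to \citet{Be98} and which \citet[Theorem 3.1]{LM18} derive from the theory of stochastic orders. We know of no later simplification.

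In this note, we replace that argument by a direct one. With $n$ firms, two equilibrium outputs $a<b$ would force the generalized failure rate to have weighted average $n+1$ between $a$ and $b$, and at most $n+1$ beyond $b$. A non-decreasing function can do this only if it is constant beyond $a$. This is the proof of Theorem \ref{thm:main}. It needs no differentiation after the first order condition, no classification of the zeros and no inclusion between classes of distributions. The identity behind it is an integrated form of the standard formula for marginal revenue in terms of the generalized failure rate \citep{LP01}. That formula and the threshold $n+1$ both appear in the original proof.

The equality case shows that the original statement needs two qualifications at zero marginal cost. Equilibria with zero price must be set aside, and Pareto tails of index $n+1$ must be excluded. Both are unavoidable, and neither is relevant when the cost is positive.

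\subsection{Outline}
Section \ref{sec:model} fixes the notation and derives the first order condition. Section \ref{sec:results} begins with the uniqueness proof. It then supplies, independently of that proof, the existence of an equilibrium, which the original paper takes from earlier work and which can also fail at zero cost.

\section{Model and Definitions}\label{sec:model}
\subsection{Cournot Model}\label{sub:model}
The assumptions are those of \citet{LM20}. Each of $n\ge1$ firms chooses an output $x_i\ge0$ at marginal cost $c\ge0$. At total output $x=\sum_i x_i$, the price is $(\alpha-x)_+$. The intercept $\alpha$ is a non-negative random variable with density $f$, tail $\F(x):=\Pr(\alpha>x)$ and mean satisfying $c<\ex\alpha<\infty$. Let $H\le\infty$ be the upper end of its support, so that $\F(x)>0$ exactly when $x<H$. The expected price is
\begin{equation}\label{eq:price}
P(x):=\ex(\alpha-x)_+=\int_x^\infty\F(u)\du .
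\end{equation}
Since $\F$ is continuous, $P'=-\F$. Firm $i$ has payoff $x_i(P(x)-c)$, and \emph{equilibrium} always means Nash equilibrium in pure strategies.

We call an equilibrium \emph{trivial} if $x\ge H$, that is, if the price is zero almost surely. Trivial equilibria require $H<\infty$. They also require $c=0$, since otherwise an active firm makes a loss, and $n\ge2$, since a monopolist can earn a positive profit. When all three conditions hold, any profile with all $x_i\ge H/(n-1)$ is a trivial equilibrium, whatever the distribution. A uniqueness statement can therefore concern only $x<H$. This restriction is implicit in \citet{LM20}, whose proof divides by $\F(x)$.

Consider a nontrivial equilibrium. Some firm $i$ is active, because $P(0)>c$, and its first order condition is $P(x)-c=x_i\F(x)$. The margin $P(x)-c$ is thus positive, so an inactive firm would gain by producing a little. Hence all firms are active, and their first order conditions give them the same output. Every nontrivial equilibrium is therefore symmetric, and its total output solves
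\begin{equation}\label{eq:foc}
nP(x)-x\F(x)=nc,\qquad 0<x<H.
\end{equation}

\subsection{Probabilistic Notions}
For $x<H$, the \emph{mean residual demand} and the \emph{generalized failure rate} of $\alpha$ are
\[
\m(x):=\frac{P(x)}{\F(x)}\qquad\text{and}\qquad \g(x):=\frac{xf(x)}{\F(x)} .
\]
The intercept is \emph{DMRD} if $\m$ is non-increasing and \emph{IGFR} if $\g$ is non-decreasing. We do not assume that $f$ is continuous. We say that $\alpha$ has a \emph{critical tail} if, for some $K>0$, we have $\F(x)=Kx^{-(n+1)}$ for all sufficiently large $x$.

\section{Sufficient Conditions}\label{sec:results}
Theorem 3.2 of \citet{LM20} asserts that each of the two properties makes the symmetric equilibrium unique. To prove it, we express \eqref{eq:foc} through $\g$. By the definitions of $\g$ and $P$,
\[
\int_x^H\g(u)\F(u)\du=\int_x^H uf(u)\du=P(x)+x\F(x).
\]
Subtracting this from $n+1$ times \eqref{eq:price} gives
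\begin{equation}\label{eq:key}
nP(x)-x\F(x)=\int_x^H\bigl(n+1-\g(u)\bigr)\F(u)\du,\qquad 0<x<H.
\end{equation}
All these integrals converge absolutely, because $\ex\alpha<\infty$.

\begin{theorem}\label{thm:main}
Suppose that (i) $\alpha$ is DMRD, or (ii) $\alpha$ is IGFR and, if $c=0$, does not have a critical tail. Then \eqref{eq:foc} has at most one solution, and so there is at most one nontrivial equilibrium.
\end{theorem}
\begin{proof}
(i) Divided by $n\F(x)$, equation \eqref{eq:foc} reads $\m(x)=x/n+c/\F(x)$. The left side is non-increasing and the right side is strictly increasing.

(ii) If $a<b$ both solve \eqref{eq:foc}, then by \eqref{eq:key}
\[
\int_a^b(n+1-\g)\F\du=0\qquad\text{and}\qquad\int_b^H(n+1-\g)\F\du=nc\ge0 .
\]
Since $\g$ is non-decreasing, it follows that
\[
n+1=\frac{\int_a^b\g\F\du}{\int_a^b\F\du}\;\le\;\g(b)\;\le\;\frac{\int_b^H\g\F\du}{\int_b^H\F\du}=n+1-\frac{nc}{P(b)} .
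\]
For $c>0$, this is a contradiction. For $c=0$, both inequalities are equalities, so $\g=n+1$ almost everywhere on $(a,H)$. Integrating $f(u)/\F(u)=(n+1)/u$ then gives $\F(u)=Ku^{-(n+1)}$ on $(a,H)$ with $K>0$, and $H=\infty$ because $\F(u)\to0$ as $u\to H$. This is the excluded critical tail.
\end{proof}

This completes the proof of uniqueness. For existence, \citet{LM20} refer to \citet{Lag06} and \citet{Am00}. To keep the note self-contained, we obtain it from the ordinal potential $x_1\cdots x_n(P(x)-c)$ of \citet{MS96}, restricted to symmetric profiles. Let
\[
V(x):=x^n\bigl(P(x)-c\bigr),\qquad x\ge0 .
\]

\begin{lemma}\label{lem:potential}
If $x$ maximizes $V$ on $[0,\infty)$, then the profile in which every firm produces $q=x/n$ is a nontrivial equilibrium.
\end{lemma}
\begin{proof}
As $P(0)>c$, the maximum is positive. Hence $0<x<H$ and every firm earns a positive profit. Let one firm deviate to $y\ge0$, and put $z=y+(n-1)q$. If $P(z)\le c$, it does not gain. Otherwise, the inequality of arithmetic and geometric means and $V(z)\le V(x)$ give
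\[
q^{n-1}y\bigl(P(z)-c\bigr)\le(z/n)^n\bigl(P(z)-c\bigr)\le q^n\bigl(P(x)-c\bigr),
\]
and division by $q^{n-1}$ shows that again it does not gain.
\end{proof}

\begin{corollary}\label{cor:count}
Let $\alpha$ be DMRD or IGFR.
\begin{enumerate}[itemsep=0cm,label=(\alph*)]
\item If $c>0$, there is exactly one equilibrium, and it is symmetric.
\item If $c=0$ and $\alpha$ is DMRD, there is exactly one nontrivial equilibrium.
\item If $c=0$ and $\alpha$ is IGFR, there is no nontrivial equilibrium when $\g<n+1$ throughout $(0,H)$, a continuum of them when $\alpha$ has a critical tail, and exactly one otherwise.
\end{enumerate}
\end{corollary}
\begin{proof}
If $c>0$, the continuous function $V$ vanishes at $0$ and is negative for large $x$, so it attains its maximum. No equilibrium is trivial, and (a) follows from Lemma \ref{lem:potential} and Theorem \ref{thm:main}.

Let $c=0$. Then $V(x)=0$ for $x\ge H$, and on $(0,H)$
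\[
V'(x)=x^{n-1}\F(x)\bigl(n\m(x)-x\bigr)=x^{n-1}\int_x^H(n+1-\g)\F\du .
\]
If $\alpha$ is DMRD, then $\m\le\m(0)=\ex\alpha$, so $V$ is non-increasing beyond $n\ex\alpha$. If $\alpha$ is IGFR and $\g(x_0)\ge n+1$ for some $x_0\in(0,H)$, then $V$ is non-increasing beyond $x_0$. In both cases $V$ attains its maximum, and Lemma \ref{lem:potential} and Theorem \ref{thm:main} give (b) and the last claim of (c). If $\g<n+1$ throughout, then \eqref{eq:key} is positive and \eqref{eq:foc} has no solution. Finally, if $\alpha$ is IGFR with a critical tail, then $\g\le n+1$, with equality for large $x$. So $V$ is non-decreasing and eventually constant, and Lemma \ref{lem:potential} applies to every large $x$.
\end{proof}

Together with the description of trivial equilibria in Section \ref{sub:model}, the corollary establishes the original statement in every instance in which it is true.

\begin{remark}
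Both exceptions in (c) occur. The Pareto distribution $\F(x)=\min\{1,x^{-k}\}$ with $k>1$ is IGFR, since $\g=0$ below $1$ and $\g=k$ above $1$. At $c=0$, it yields no equilibrium for $k<n+1$ and a continuum for $k=n+1$. For example, let $n=2$ and $k=3$. A firm that produces $y$ against a rival's output $q\ge1$ earns $y/(2(y+q)^2)$, which is largest at $y=q$. Thus $(q,q)$ is an equilibrium for every $q\ge1$. For the monopoly equation $\m(x)=x$, the multiplicity caused by the Pareto index $2$ was noted by \citet[Remark 2.4]{LM18}.
\end{remark}

\begin{remark}
The DGMRD property, that $\m(x)/x$ is non-increasing, played no part above. \citet{LM20} use it as a hypothesis only for $c=0$, but it suffices for a unique equilibrium whenever $c>0$. Indeed, dividing \eqref{eq:foc} by $nP(x)$ gives the Lerner formula
\[
1-\frac{c}{P(x)}=\frac{x}{n\,\m(x)},
\]
whose left side is strictly decreasing and whose right side is non-decreasing. Existence follows as in (a). The idea here is not new: $x/\m(x)$ is the absolute elasticity of $P$ \citep{LM18}, and monotonicity of this elasticity, also called the price flexibility, is a known route to uniqueness in Cournot games \citep{vMQ13,vMS19}.
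\end{remark}

\end{document}
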